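\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\y}{\boldsymbol{y}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{On the mass of a composite density\\ and the spectrum of the Gibbs sampler}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $\phi$-divergence between composite densities requires integrating a composite likelihood over the sample space. For Besag's pseudo-likelihood in $m$ variables, the total mass $\Z$ obtained in this way can be infinite. We ask what this mass says about the underlying distribution. We prove that the nontrivial eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the generator of the Gibbs sampler satisfy $\sum_i(1-\lambda_i)_+^m\le\Z-1$, and that this inequality is sharp for every $m$ and every finite list of eigenvalues in $(0,1)$. For $m=2$ it is the classical decomposition of Pearson's mean square contingency. In particular, for a positive density, integrability of the pseudo-likelihood gives a spectral gap for the Gibbs sampler with any number of components. The same integral bounds the weights in the null distribution of the composite likelihood ratio test and the efficiency of the maximum pseudo-likelihood estimator.
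\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62H20, 60J22, 62F05, 47A75.

\section{Introduction\label{Sec1}}

The full conditional densities of a random vector are often tractable when its joint density is not, and two standard methods are built on them. The first multiplies them together. The product is the pseudo-likelihood of Besag (1974, 1975), a prototype of the composite likelihoods of Lindsay (1988); see Varin et al.\ (2011) for a review. A composite likelihood is normally regarded as a function of the parameter. Mart\'{\i}n et al.\ (2016) regarded it as a function of the observation, and proposed test-statistics based on $\phi$-divergences between such composite densities. Their construction brings in a quantity that plays no part in estimation, namely the integral of the composite density over the sample space. We call this integral the mass.

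The second method samples from the full conditionals in turn. This is the Gibbs sampler, and for two components its relation to the mass is classical. In that case the mass minus one is Pearson's mean square contingency, which equals the sum of the squared canonical correlations (Lancaster, 1958; R\'{e}nyi, 1959). Its finiteness is the trace-class condition for data augmentation (Khare and Hobert, 2011; Qin et al., 2019, Theorem 2). For three or more components the mass is still the integral of the diagonal of the systematic-scan transition density. However, that scan no longer reduces to a positive operator, and the argument breaks down. The integral criteria we know of in this case require a whole sweep to be Hilbert--Schmidt (Schervish and Carlin, 1992; Liu et al., 1995). More recent bounds on the spectral gap assume log-concavity (Ascolani et al., 2024) or control the conditional laws obtained by fixing subsets of coordinates (Qin and Wang, 2024; Leake and Li, 2026). A connection between functional inequalities for the Gibbs sampler and the statistical performance of pseudo-likelihood was established by Koehler et al.\ (2023).

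This paper asks what is being assumed about a distribution when divergences between pseudo-likelihoods are assumed to exist. The answer is a sharp inequality between the mass and the lower part of the spectrum of the Gibbs sampler. It holds for any number of components, without smoothness, convexity or compactness assumptions. To our knowledge, even the implication from finite mass to a spectral gap is new for $m\ge3$. Section \ref{Sec2} fixes the notation and relates the mass to the existence of the divergences. The inequality is given in Section \ref{Sec3} and its optimality in Section \ref{Sec4}. Section \ref{Sec5} draws the consequences for testing and estimation, Section \ref{Sec6} contains an example, and Section \ref{Sec7} concludes. The longer proofs are collected in the Appendix.

\section{Composite densities and their mass\label{Sec2}}

Let $\Y=\Y_1\times\cdots\times\Y_m$, $m\ge2$, be a product of Polish spaces, each with a $\sigma$-finite measure, and write $d\y$ for the product measure. A coordinate may therefore be discrete, continuous, or a whole block of variables. The subscript $-j$ means that coordinate $j$ is omitted. Let $\bs Y$ have a positive density $f$ on $\Y$, and let $f_{-j}$ be the density of $\bs Y_{-j}$. Besag's composite density and its mass are
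\[
\CL(\y)=\prod_{j=1}^m f(y_j\mid\y_{-j})=\prod_{j=1}^m\frac{f(\y)}{f_{-j}(\y_{-j})},
\qquad
\Z=\int_\Y\CL(\y)\,d\y .
\]
The mass is unchanged by one-to-one transformations of the separate coordinates, and it equals one under independence.

On $L^2(f)$, consider the orthogonal projections $P_jg=E[g(\bs Y)\mid\bs Y_{-j}]$ and the operators
\[
S=\sum_{j=1}^mP_j,\qquad L=mI-S .
\]
The random-scan Gibbs sampler has transition operator $I-L/m$, and a systematic scan is a product of $P_1,\dots,P_m$ in some order. We have $0\le L\le mI$. Since $f$ is positive, the kernel of $L$ consists of the constants. The min-max values of $L$ are
\[
\lambda_i=\inf_{\dim V=i+1}\ \max_{0\ne g\in V}\frac{\langle g,Lg\rangle}{\|g\|^2},\qquad i=0,1,2,\dots,
\]
with $\inf\emptyset=\infty$. Thus $\lambda_0=0$, and $\lambda_1$ is the spectral gap of $L$. For independent nondegenerate coordinates, $\lambda_1=1$.

For a parametric family, let $\CL(\bs\theta,\y)$ be the composite density and let $\widehat{\bs\theta}_c$ be the maximum composite likelihood estimator from $n$ independent observations. Mart\'{\i}n et al.\ (2016) consider
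\[
D_\phi(\bs\theta_1,\bs\theta_2)=\int\CL(\bs\theta_2,\y)\,
\phi\!\left(\frac{\CL(\bs\theta_1,\y)}{\CL(\bs\theta_2,\y)}\right)d\y,
\qquad
T_{\phi,n}=\frac{2n}{\phi''(1)}D_\phi(\widehat{\bs\theta}_c,\bs\theta_0).
\]
Here $\phi$ is strictly convex and twice continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. The next result shows that finite mass is exactly the condition for these divergences to exist in all bounded perturbations of $f$.

\begin{proposition}\label{PropExist}
Let $\Y=\R^m$ with Lebesgue measure. Consider the models $f_\theta=(1+\theta s)f$, $|\theta|<1$, where $|s|\le1$ and $E[s(\bs Y)]=0$.
\begin{itemize}
\item[(a)] If $\Z<\infty$, then $D_\phi(\theta,0)<\infty$ in every such model.
\item[(b)] There is one such model with the following properties. If $\Z=\infty$, then $D_\phi(\theta,0)=\infty$ for all $\theta\ne0$. If $\Z<\infty$, then $T_{\phi,n}$ converges in law to $m^2\Z\,\chi_1^2$ under $H_0:\theta=0$.
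\end{itemize}
\end{proposition}

The proof is in Section \ref{ApA} of the Appendix.

\begin{remark}
In the model of part (b), the variability matrix is $m^2$ and the Godambe information is $1$. Theorem 1 of Mart\'{\i}n et al.\ (2016) would therefore give the limit $m^2\chi_1^2$, without the factor $\Z$. The reason for the discrepancy is that the Hessian of $D_\phi$ integrates the squared composite score against $\CL$, whereas the variability matrix integrates it against $f$. We do not use the limit theorems of that paper.
\end{remark}

\section{The eigenvalue inequality\label{Sec3}}

The following is our main result. We write $x_+=\max(x,0)$.

\begin{theorem}\label{ThMain}
For every $m\ge2$,
\begin{equation}\label{main}
\sum_{i\ge1}(1-\lambda_i)_+^m\ \le\ \Z-1 .
\end{equation}
If $\Z<\infty$, the spectrum of $L$ in $[0,1)$ consists of isolated eigenvalues of finite multiplicity.
\end{theorem}

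The theorem rests on an inequality for vector-valued functions. For $x_1,\dots,x_m\in\R^k$ put
\[
\Q_m(x_1,\dots,x_m)=\Big|\sum_{j=1}^mx_j\Big|^2-(m-1)\sum_{j=1}^m|x_j|^2 .
\]
Throughout, $\tr A^q$ means the trace of the matrix power $A^q$.

\begin{lemma}\label{LemLW}
Let $m\ge2$ and $k\ge1$. For $j=1,\dots,m$, let $c_j:\Y\to[0,\infty)$ be measurable and let $F_j\in L^2(\Y_{-j};\R^k)$ satisfy $c_jF_j\in L^2(\Y;\R^k)$. Put $D=\sum_j\int F_jF_j^T\,d\y_{-j}$. Then
\begin{equation}\label{LW}
\int_\Y\Q_m(c_1F_1,\dots,c_mF_m)\,d\y\ \le\
\frac1m\int_\Y\prod_{j=1}^mc_j^2\,d\y+\frac{m-1}{m}\tr D^{m/(m-1)} .
\end{equation}
\end{lemma}

The lemma is proved in Section \ref{ApC} of the Appendix. For $k=1$ it can be deduced from the inequality of Loomis and Whitney (1949) and the inequality $\Q_m(x)\le m\prod_j|x_j|^{2/m}$ of Kober (1958). The difficulty is to keep the same constants for all $k$, when the matrices involved do not commute.

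\begin{proof}[Proof of Theorem \ref{ThMain}]
Assume $\Z<\infty$. Let $g_1,\dots,g_k$ be orthonormal in $L^2(f)$ and suppose that $\langle g_i,Lg_l\rangle=(1-\rho_i)\delta_{il}$ with $\rho_i>0$. Put $s_i=m-1+\rho_i$ and $a_i=(\rho_i^{m-1}/s_i)^{1/2}$. Apply Lemma \ref{LemLW} with
\[
c_j=(f/f_{-j})^{1/2},\qquad F_j=f_{-j}^{1/2}\,(a_1P_jg_1,\dots,a_kP_jg_k)^T .
\]
Then $\int\prod_jc_j^2=\Z$ and $D_{il}=a_ia_l\langle g_i,Sg_l\rangle=\rho_i^{m-1}\delta_{il}$. Since $\|Sg_i\|\ge s_i$, the left side of (\ref{LW}) is
\[
\sum_ia_i^2\big(\|Sg_i\|^2-(m-1)s_i\big)\ \ge\ \sum_ia_i^2s_i\rho_i=\sum_i\rho_i^m .
\]
The right side is $\frac1m\Z+\frac{m-1}m\sum_i\rho_i^m$. Hence
\begin{equation}\label{ritz}
\sum_{i=1}^k\rho_i^m\le\Z .
\end{equation}
Every finite-dimensional subspace of the spectral subspace of $L$ for $[0,1-\varepsilon]$ has a basis of the above kind with all $\rho_i\ge\varepsilon$. That spectral subspace therefore has dimension at most $\Z\varepsilon^{-m}$, which proves the second assertion. The $\lambda_i$ below one are then the eigenvalues below one, counted with multiplicity. Applying (\ref{ritz}) to finitely many eigenfunctions, the constant function among them, gives (\ref{main}).
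\end{proof}

\begin{corollary}\label{CorGibbs}
If $\Z<\infty$, then $\lambda_1>0$ and
\begin{equation}\label{each}
\lambda_i\ \ge\ 1-\Big(\frac{\Z-1}{i}\Big)^{1/m},\qquad i\ge1 .
\end{equation}
Moreover, every systematic-scan Gibbs sampler for $f$, and every random-scan sampler with positive selection probabilities, has a positive $L^2(f)$ spectral gap.
\end{corollary}

\begin{proof}
By Theorem \ref{ThMain} the simple eigenvalue $0$ is isolated, and $i(1-\lambda_i)_+^m\le\Z-1$. The uniform random scan has gap $\lambda_1/m>0$. By Theorem 1.1 of Chlebicka et al.\ (2023), if one of the samplers listed has a positive $L^2(f)$ spectral gap, then all of them have one.
\end{proof}

\begin{remark}
For $m=2$ and $\Z<\infty$, the positive numbers $1-\lambda_i$, $i\ge1$, are the canonical correlations of $(Y_1,Y_2)$, and (\ref{main}) holds with equality. For general $m$ it has the form of a Lieb--Thirring inequality (Lieb and Thirring, 1976), with the composite density in the role of a power of the potential. The proof of (\ref{main}) also applies when $f$ has zeros, on setting $c_j=0$ where $f_{-j}=0$. Positivity is needed only to make the eigenvalue $0$ simple.
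\end{remark}

\section{Optimality of the inequality\label{Sec4}}

Although (\ref{main}) is no longer an identity when $m\ge3$, equality can be approached with any prescribed finite list of eigenvalues.

\begin{theorem}\label{ThSharp}
Let $m\ge2$ and $1>\rho_1\ge\cdots\ge\rho_k>0$. There is a sequence of positive densities along which
\[
\lambda_i\to1-\rho_i\quad(i=1,\dots,k),\qquad \Z\to1+\sum_{i=1}^k\rho_i^m .
\]
The densities can be taken on finite product spaces or on $\R^m$. If $m\ge3$, then along the same sequence the squared Hilbert--Schmidt norm of every systematic scan has lower limit at least $k/16$.
\end{theorem}

The construction is given in Section \ref{ApD} of the Appendix.

\begin{remark}
Equal values of the $\rho_i$ show that (\ref{each}) is optimal whenever its right side is positive. The choice $\rho_i=k^{-1/m}$, with $k$ large, shows that no sum $\sum_i(1-\lambda_i)_+^a$ with $0<a<m$ stays bounded under a bound on $\Z$. The choice $k=1$, $\rho_1\to1$, together with (\ref{each}), shows that the condition $\Z\le z$ gives a uniform positive lower bound on the gap exactly when $z<2$. Finally, let $m\ge3$ and take $k$ large and the $\rho_i$ very small. Then $\Z$ is arbitrarily close to one while all sweeps have arbitrarily large Hilbert--Schmidt norm. So the mass does not control the quantity used in the classical integral criterion.
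\end{remark}

\section{Composite likelihood ratio test and efficiency\label{Sec5}}

Let $f=f(\cdot;\bs\theta_0)$ belong to a regular model with $\bs\theta\in\R^p$, in which differentiation under the integral sign is permitted. Denote the score at $\bs\theta_0$ by $\bs s$ and assume that $\bs I_F=E[\bs s\bs s^T]$ is finite and positive definite. The score of $f(y_j\mid\y_{-j})$ is $\bs s-P_j\bs s$, so the composite score is $L\bs s$. The sensitivity, variability and Godambe matrices are consequently
\[
\bs H=E[(L\bs s)\bs s^T],\qquad \bs J=E[(L\bs s)(L\bs s)^T],\qquad \bs G_*=\bs H\bs J^{-1}\bs H .
\]
They are positive definite because $L$ is injective on centred functions.

Consider a null hypothesis, true at $\bs\theta_0$, given by $r\le p$ restrictions whose $p\times r$ gradient matrix $\bs G$ has rank $r$. Under the usual regularity conditions the composite likelihood ratio statistic converges in law to $\sum_{i=1}^r\gamma_i\xi_i^2$ (Kent, 1982; Varin et al., 2011). Here the $\xi_i$ are independent standard normal variables and $\gamma_1\le\cdots\le\gamma_r$ are the eigenvalues of
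\[
(\bs G^T\bs H^{-1}\bs G)^{-1}\bs G^T\bs G_*^{-1}\bs G .
\]
Let $e_1\le\cdots\le e_p$ be the eigenvalues of $\bs I_F^{-1}\bs G_*$, that is, the canonical efficiencies of $\widehat{\bs\theta}_c$ relative to maximum likelihood. The next bounds depend only on $f$. They do not involve the model, the hypothesis or the number of parameters.

\begin{theorem}\label{ThStat}
Suppose that $\Z<\infty$. Then $\lambda_i\le\gamma_i\le m$ for $i=1,\dots,r$, and
\[
\sum_{i=1}^r(1-\gamma_i)_+^m\le\Z-1,\qquad
\sum_{i=1}^p(1-me_i)_+^m\le\Z-1,\qquad
e_1\ge\frac{4m\lambda_1}{(m+\lambda_1)^2}>0 .
\]
\end{theorem}

\begin{proof}
The $\gamma_i$ are the stationary values of $\bs a^T\bs J\bs a/\bs a^T\bs H\bs a$ on the range of $\bs H^{-1}\bs G$. This ratio is the Rayleigh quotient of $L$ at the centred function $L^{1/2}(\bs a^T\bs s)$. The min-max principle gives $\lambda_i\le\gamma_i\le m$.

Similarly, $\bs a^T\bs H\bs a/\bs a^T\bs I_F\bs a$ is the Rayleigh quotient at $\bs a^T\bs s$. From $L^2\le mL$ we get $\bs J\le m\bs H$, so $\bs G_*\ge\bs H/m$ and $me_i\ge\lambda_i$. Both sums are now bounded by Theorem \ref{ThMain}.

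The last bound is Kantorovich's argument. On centred functions $(L-\lambda_1I)(mI-L)\ge0$, whence
\[
\bs J\le(m+\lambda_1)\bs H-m\lambda_1\bs I_F\le\frac{(m+\lambda_1)^2}{4m\lambda_1}\,\bs H\bs I_F^{-1}\bs H ,
\]
the second step by completing the square. Multiplying on both sides by $\bs H^{-1}$ and inverting gives the claim.
\end{proof}

\begin{remark}
At most $(\Z-1)\varepsilon^{-m}$ of the weights can be smaller than $1-\varepsilon$. By H\"{o}lder's inequality their average, which is the divisor in the mean-adjusted test, is at least $1-((\Z-1)/r)^{1/m}$. The inequality for the weights is optimal. To see this, take $f$ on a finite space as in Theorem \ref{ThSharp}, with eigenfunctions $g_i$, and test $\bs\theta=\bs0$ in the model $(1+\sum_{i\le k}\theta_ig_i)f$. Then $\gamma_i=\lambda_i$.
\end{remark}

\section{Numerical Example\label{Sec6}}

Let $f$ be a centred normal density with precision matrix $\Omega$. Then
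\[
f(y_j\mid\y_{-j})=\Big(\frac{\Omega_{jj}}{2\pi}\Big)^{1/2}\exp\Big\{-\frac{(\Omega\y)_j^2}{2\Omega_{jj}}\Big\},
\]
and the substitution $\bs x=\Omega\y$ gives $\Z=\prod_j\Omega_{jj}/\det\Omega$. The exact gap $\lambda_1$ is the smallest eigenvalue of $\mathrm{diag}(\Omega)^{-1}\Omega$ (Amit, 1996), so the bound can be compared with the truth.

We use the four-dimensional distribution of Xu and Reid (2011), which Mart\'{\i}n et al.\ (2016) analysed through two bivariate margins. The variances are one, the pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$ have correlation $\rho$, and the other pairs have correlation $2\rho$. The covariance matrix has eigenvalues $1+5\rho$, $1-3\rho$, $1-\rho$, $1-\rho$, and the $\Omega_{jj}$ are all equal. Hence
\[
\Z=\frac{(1+5\rho)(1-3\rho)(1-\rho)^2}{256}\Big(\frac1{1+5\rho}+\frac1{1-3\rho}+\frac2{1-\rho}\Big)^4 .
\]
Table \ref{table1} evaluates these formulas. Its last column inserts (\ref{each}) into Theorem \ref{ThStat} and applies to every regular model through $f$, whether normal or not. For $\rho\ne0$ the bound on the gap is conservative in this example.

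\begin{table}[htbp]\centering
\begin{tabular}{rcccc}
\hline
$\rho$ & $\Z$ & $1-(\Z-1)^{1/4}$ & $\lambda_1$ & lower bound on $e_1$\\ \hline
$-0.1$ & $1.361$ & $0.225$ & $0.671$ & $0.202$\\
$0$ & $1.000$ & $1.000$ & $1.000$ & $0.640$\\
$0.1$ & $1.154$ & $0.373$ & $0.618$ & $0.312$\\
$0.2$ & $1.830$ & $0.045$ & $0.364$ & $0.044$\\ \hline
\end{tabular}
\caption{Mass, spectral gap and guaranteed efficiency, to three decimals.\label{table1}}
\end{table}

Infinite mass also occurs in familiar models. For the standard multivariate Student distribution with $\nu$ degrees of freedom, $f(y_j\mid\y_{-j})$ is a constant multiple of
\[
(\nu+|\y_{-j}|^2)^{(\nu+m-1)/2}(\nu+|\y|^2)^{-(\nu+m)/2}.
\]
On the set where $|\y|\ge1$ and $\min_j|y_j|\ge|\y|/(2\sqrt m)$, the composite density is at least a positive multiple of $|\y|^{-m}$. Thus $\Z=\infty$ for every $\nu$.

\section{Conclusions\label{Sec7}}

The existence of divergences between pseudo-likelihoods is a substantial assumption on the dependence between the coordinates. The excess mass $\Z-1$ extends Pearson's mean square contingency to $m$ variables. It bounds, in the best possible way, how far the spectrum of the Gibbs generator falls below its gap under independence. Through the spectrum it also controls inference based on the pseudo-likelihood.

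The result has two limitations. First, finite mass is sufficient for a spectral gap but not necessary, already for $m=2$. The mass is also multiplicative over independent groups of coordinates, so the numerical bounds are most informative for a moderate number of blocks. Second, we have treated full conditionals of disjoint blocks only. We leave open the sharp inequality for overlapping blocks with unequal weights.

\section{Appendix\label{Sec8}}

\subsection{Proof of Proposition \ref{PropExist}\label{ApA}}

For fixed $\theta$, the ratio $\CL(\theta,\y)/\CL(0,\y)$ is bounded away from zero and infinity. This gives (a).

For (b) we first find $s$ with $|s|=1$ and $P_js=0$ for all $j$. Statements of this kind are known (Gutmann et al., 1991), and we recall the usual extreme point argument. The set
\[
\{s\in L^\infty:\ |s|\le1,\ P_1s=\cdots=P_ms=0\}
\]
is nonempty, convex and weak-$*$ compact, so it has an extreme point $s$. Suppose that $A=\{|s|<1-\delta,\ f>\delta\}$ has positive measure for some $\delta>0$. Choose a cube of side $2t$ in which $A$ has relative measure greater than $1-2^{-m}$. Let $A'$ be the set of points $\y$ of its lowest subcube of side $t$ such that $\y+t\bs e\in A$ for all $\bs e\in\{0,1\}^m$. Then $A'$ has positive measure. The function
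\[
s'=\delta^2f^{-1}\sum_{\bs e}(-1)^{e_1+\cdots+e_m}1_{A'+t\bs e}
\]
is nonzero, with $P_js'=0$ and $|s\pm s'|\le1$. This contradicts extremality, so $|s|=1$ almost everywhere.

For this $s$ the margins $f_{-j}$ do not depend on $\theta$, and $\CL(\theta,\y)=(1+\theta s(\y))^m\CL(\y)$. Writing $\Z_\pm=\int_{\{s=\pm1\}}\CL$, we obtain
\[
D_\phi(\theta,0)=\Z_+\,\phi\big((1+\theta)^m\big)+\Z_-\,\phi\big((1-\theta)^m\big).
\]
If $\Z=\infty$, this is infinite for $\theta\ne0$. Otherwise it equals $\frac12\phi''(1)m^2\Z\theta^2+o(\theta^2)$. Under $H_0$ the $s(\y_i)$ are independent fair signs. With probability tending to one, $\widehat\theta_c$ is their average, so $n\widehat\theta_c^{\,2}$ converges in law to $\chi_1^2$. This proves (b). \qed

\subsection{Two auxiliary lemmas\label{ApB}}

In this section $\ell\ge2$ is an integer and $q=\ell/(\ell-1)$, so that $1/q+1/\ell=1$ and $q/\ell=q-1$. All matrices are real. For a smooth function $R$ on $(0,\infty)$, write $R[w_1,w_2]=(R(w_1)-R(w_2))/(w_1-w_2)$, with $R[w,w]=R'(w)$. We use three standard facts; see Bhatia (1997), in particular Chapter V.
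\begin{itemize}
\item[(i)] If $R$ is analytic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and has nonnegative imaginary part on the upper half-plane, then the kernel $R[w_1,w_2]$ is positive semidefinite (L\"{o}wner).
\item[(ii)] At $W=\mathrm{diag}(w_i)$, the derivative of the matrix function $R(W)$ in a symmetric direction $X$ has entries $R[w_i,w_l]X_{il}$.
\item[(iii)] The entrywise product of two positive semidefinite matrices is positive semidefinite (Schur).
\end{itemize}
Define
\[
\Gamma(w)=\ell(w^{1/\ell}-1),\qquad \Lambda(w_1,w_2)=\Gamma[w_1,w_2].
\]

\begin{lemma}\label{LemKernel}
There is a real function $\psi$ on $(0,\infty)$ for which the kernel
\[
K(w_1,w_2)=\big(\psi(w_1)+\psi(w_2)\big)\big(\Lambda(w_1,w_2)-1\big)+\Gamma(w_1)+\Gamma(w_2)
\]
is positive semidefinite.
\end{lemma}

\begin{proof}
Take $\psi(w)=q\,b(w^{1/\ell})$, where
\begin{equation}\label{b}
b(z)=\frac{\sum_{a=0}^{\ell-1}az^a}{\sum_{a=0}^{\ell-1}(\ell-1-a)z^a}
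=\frac{z-\ell z^\ell+(\ell-1)z^{\ell+1}}{z^\ell-\ell z+\ell-1}.
\end{equation}
The second form results from multiplying numerator and denominator by $(z-1)^2$. We have $b(1)=1$ and $b'(1)=(\ell+1)/3$.

\emph{Step 1: $b$ maps the sector $0\le\arg z\le\pi/\ell$ into the closed first quadrant.}
For $\ell=2$ we have $b(z)=z$, so let $\ell\ge3$. The first denominator in (\ref{b}) has no zero when $|\arg z|\le\pi/\ell$, because its terms lie in an angle smaller than $\pi$. For $z=te^{\mathrm i\varphi}$, the product of $\operatorname{Im}b(z)$ and the squared modulus of that denominator is
\[
(\ell-1)\sum_{0\le c<a\le\ell-1}(a-c)\,t^{a+c}\sin\big((a-c)\varphi\big),
\]
which is nonnegative for $0\le\varphi\le\pi/\ell$.

For the real part, put $z=e^{u\pm\mathrm i\pi/\ell}$ with $u$ real, and $C=\cos(\pi/\ell)$. Multiply the second numerator in (\ref{b}) by the conjugate of the second denominator, take the real part, and divide by $2e^{(\ell+1)u}$. The result, which has the sign of $\operatorname{Re}b(z)$, is
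\[
C\big[(\ell-1)\cosh(\ell u)-(\ell^2-\ell+1)\big]-\ell\cosh((\ell-1)u)+\ell(\ell-1)\cosh u .
\]
We check that all its Taylor coefficients are nonnegative. The constant term is $\ell(\ell-2)-C(\ell^2-2\ell+2)$, and
\[
1-C=2\sin^2\frac{\pi}{2\ell}\ge\frac{9}{2\ell^2}\ge\frac{2}{\ell^2-2\ell+2}.
\]
For odd $j\ge1$, the coefficient of $u^{j+1}/(j+1)!$ is $\ell(\ell-1)[C\ell^j-(\ell-1)^j+1]$. Since $C\ge1-2/\ell$,
\[
(\ell-1)^j-1=(\ell-2)\sum_{a=0}^{j-1}(\ell-1)^a\le(\ell-2)\ell^{j-1}\le C\ell^j .
\]
Thus $\operatorname{Re}b\ge0$ on the boundary of the sector $|\arg z|\le\pi/\ell$. At infinity $b(z)=(\ell-1)z+O(1)$, so $\operatorname{Re}b\to+\infty$ within this sector. The minimum principle completes the step.

\emph{Step 2: factorization of $K$.}
Put $x=w-1$, $v=q+\psi$, $h=x+v$ and $R=\psi^2-q^2=v(v-2q)$. Note that $h>0$ on $(0,\infty)$. The second form of (\ref{b}) gives $v(x-\Gamma)=x\Gamma$. Hence $\Gamma=xv/h$ and $\Gamma-x=-x^2/h$. With subscripts denoting evaluation at $w_1$ and $w_2$, it follows that
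\begin{align*}
h_1h_2\big(\Lambda(w_1,w_2)-1\big)&=x_1x_2\,v[w_1,w_2]-x_1x_2-x_1v_2-x_2v_1,\\
h_1h_2(\Gamma_1+\Gamma_2)&=x_1x_2(v_1+v_2)+(x_1+x_2)v_1v_2 .
\end{align*}
Multiply the first line by $\psi_1+\psi_2=v_1+v_2-2q$ and add the second. This gives
\[
h_1h_2K(w_1,w_2)=x_1x_2\big(2q+R[w_1,w_2]\big)-x_1R_2-x_2R_1 .
\]
As $R(1)=0$, we have $R(w)=xR[w,1]$, and therefore
\[
K(w_1,w_2)=\frac{x_1x_2}{h_1h_2}\Big\{\big(R[w_1,w_2]-R[w_1,1]-R[w_2,1]+R[1,1]\big)+\big(2q-R'(1)\big)\Big\}.
\]
By Step 1, $R$ satisfies the assumptions of (i). So $R[w_1,w_2]=\langle\eta_{w_1},\eta_{w_2}\rangle$ for some vectors $\eta_w$, and the first term in braces is $\langle\eta_{w_1}-\eta_1,\eta_{w_2}-\eta_1\rangle$. The second is a nonnegative constant, since $R'(1)=2q(\ell+1)/(3(\ell-1))\le2q$.
\end{proof}

\begin{lemma}\label{LemMatrix}
Let $A$ and $W$ be positive definite $k\times k$ matrices. There is a positive definite matrix $\tau$ such that, with $B_\omega=\tau^{-1/2}\exp\{-\omega\tau^{-1}/(2q)\}$,
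\[
\tr(\tau W)=\tr(AW^{1/\ell})\qquad\text{and}\qquad
\int_0^\infty\tr(B_\omega AB_\omega)^q\,d\omega\le\tr(AW^{1/\ell}).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_W(A)$ be the matrix with entries $\Lambda(w_i,w_l)A_{il}$ in an orthonormal basis in which $W=\mathrm{diag}(w_i)$. Take $\tau=\Lambda_W(A)$. The kernel $\Lambda$ is positive semidefinite by (i), and $\Lambda(w,w)=w^{1/\ell-1}>0$. Hence $\tau$ is positive definite by (iii), and $\tr(\tau W)=\tr(AW^{1/\ell})$.

\emph{Step 1: for all positive definite $A$ and $W$,}
\begin{equation}\label{local}
\tau=\Lambda_W(A)\quad\Longrightarrow\quad
\tr(\tau^{-1/2}A\tau^{-1/2})^q\le\tr(\tau^{-1}W^{1/\ell}A).
\end{equation}
Suppose that $Aa=\mu\tau a$ and $a^T\tau a=1$, so that $\mu=a^TAa>0$. Put $\widetilde w_i=\mu^{-q}w_i$. By homogeneity, $\Lambda(\widetilde w_i,\widetilde w_l)=\mu\Lambda(w_i,w_l)$. By Lemma \ref{LemKernel} and (iii), the matrix with entries $K(\widetilde w_i,\widetilde w_l)A_{il}$ is positive semidefinite. It equals
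\[
\Psi(\mu\tau-A)+(\mu\tau-A)\Psi+\widetilde\Gamma A+A\widetilde\Gamma,
\]
where $\Psi=\mathrm{diag}(\psi(\widetilde w_i))$ and $\widetilde\Gamma=\ell(\mu^{1-q}W^{1/\ell}-I)$. In its quadratic form at $a$ the first two terms vanish. Hence $a^T\widetilde\Gamma Aa\ge0$, that is, $a^TW^{1/\ell}Aa\ge\mu^q$. Sum over a $\tau$-orthonormal basis of such vectors $a$, for which $\sum aa^T=\tau^{-1}$. This gives (\ref{local}).

\emph{Step 2: integration.}
Keep $\tau$ fixed, and for positive definite $X$ define
\[
V(X)=\max_{U\ge0}\big\{q\tr(XU^{1/\ell})-(q-1)\tr(\tau U)\big\}.
\]
This is the variational expression of Berta et al.\ (2017) for the measured R\'{e}nyi divergence, but only the following elementary properties are needed.

The objective is concave in $U$ and tends to $-\infty$ with $\|U\|$, so the maximum is attained. A maximizer is positive definite. Indeed, adding $\varepsilon$ times the projection onto a nonzero kernel of $U$ gains order $\varepsilon^{1/\ell}$ and loses order $\varepsilon$. By (ii), the gradient at $U>0$ is $(q-1)(\Lambda_U(X)-\tau)$. Thus $U$ is a maximizer exactly when $\Lambda_U(X)=\tau$. In particular $V(A)=\tr(AW^{1/\ell})$. Finally, $V$ is nonnegative, finite and convex, hence locally Lipschitz.

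Let $A_\omega=e^{-\omega\tau^{-1}/(2q)}Ae^{-\omega\tau^{-1}/(2q)}$. The function $\omega\mapsto V(A_\omega)$ is locally Lipschitz. Take a point $\omega>0$ where it is differentiable, and a maximizer $U$ for $A_\omega$. The objective with this $U$ held fixed is a smooth minorant of the function and touches it at $\omega$. Therefore
\[
\frac{d}{d\omega}V(A_\omega)=q\tr\Big(\frac{dA_\omega}{d\omega}U^{1/\ell}\Big)
=-\tr(\tau^{-1}U^{1/\ell}A_\omega)\le-\tr(B_\omega AB_\omega)^q .
\]
The last step is (\ref{local}) for the pair $(A_\omega,U)$, which satisfies $\Lambda_U(A_\omega)=\tau$. Integrating and using $V\ge0$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{LemLW}\label{ApC}}

We use induction on $m$, for all $k$ at once. The idea of lifting a matrix-valued inequality one coordinate at a time is familiar from Laptev and Weidl (2000). Write $D_j=\int F_jF_j^T$, denote the left side of (\ref{LW}) by $\mathcal I$, and assume that $\zeta=\int\prod_jc_j^2$ is finite.

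For $m=2$,
\[
\Q_2(c_1F_1,c_2F_2)=2c_1c_2F_1^TF_2\le\tfrac12c_1^2c_2^2+2(F_1^TF_2)^2 .
\]
Since $F_1$ and $F_2$ depend on different variables, $\int(F_1^TF_2)^2=\tr(D_1D_2)\le\frac14\tr(D_1+D_2)^2$. This is (\ref{LW}).

Now let $m=\ell+1\ge3$ and $q=\ell/(\ell-1)$. We first show that, for real $x_1,\dots,x_m$ and $\beta\ge0$,
\begin{equation}\label{scalar}
\Q_m(x_1,\dots,x_m)\le\frac{\ell}{\ell-1+\beta}\,\Q_\ell(x_1,\dots,x_\ell)+\beta x_m^2 .
\end{equation}
Put $\sigma=\sum_{j\le\ell}x_j$ and $\Delta=\sum_{j\le\ell}x_j^2-\sigma^2/\ell\ge0$. Then
\[
\Q_\ell=\sigma^2/\ell-(\ell-1)\Delta,\qquad \Q_m=2\sigma x_m-(\ell-1)x_m^2-\ell\Delta .
\]
So (\ref{scalar}) follows from $2\sigma x_m\le\sigma^2/(\ell-1+\beta)+(\ell-1+\beta)x_m^2$ and $\ell(\ell-1)/(\ell-1+\beta)\le\ell$.

Fix $y_m=t$. For almost every $t$, the sections of $F_1,\dots,F_\ell$ and of all the $c_jF_j$ are square integrable. Let $D(t)$ be the sum over $j\le\ell$ of the integrals of $F_jF_j^T$ over the coordinates other than $j$ and $m$. Let $\zeta(t)=\int\prod_{j\le m}c_j^2\,d\y_{-m}$. For $\varepsilon>0$, apply Lemma \ref{LemMatrix} to
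\[
A=D(t)+\varepsilon I,\qquad W=\ell D_m+\varepsilon I ,
\]
and let $\tau_1,\dots,\tau_k$ be the eigenvalues of the resulting $\tau$. In an orthonormal eigenbasis of $\tau$, apply (\ref{scalar}) to the $i$-th components of the vectors $c_jF_j$, with $\beta=\tau_i/c_m^2$. The coefficient of $\Q_\ell$ depends on both $i$ and $\y$, but the two dependences separate under an integral:
\[
\frac{\ell}{\ell-1+\tau_i/c_m^2}=\int_0^\infty e^{-\omega/(\ell c_m^2)}\;\tau_i^{-1}e^{-\omega/(q\tau_i)}\,d\omega .
\]
Put $c_{j,\omega}=c_je^{-\omega/(2\ell c_m^2)}$. Summing over $i$ gives
\begin{equation}\label{point}
\Q_m(c_1F_1,\dots,c_mF_m)\le
\int_0^\infty\Q_\ell(c_{1,\omega}B_\omega F_1,\dots,c_{\ell,\omega}B_\omega F_\ell)\,d\omega+F_m^T\tau F_m .
\end{equation}
Where $c_m=0$ we set $c_{j,\omega}=0$. Then (\ref{point}) remains true, since its left side is nonpositive there.

Integrate (\ref{point}) over $\y_{-m}$. Fubini's theorem applies because the integrand is bounded in absolute value by a constant times $\|B_\omega\|^2\sum_j|c_jF_j|^2$. For each $\omega$ use the induction hypothesis, and note that
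\[
\int_0^\infty\prod_{j\le\ell}c_{j,\omega}^2\,d\omega=\prod_{j\le m}c_j^2 .
\]
With $D(t)\le A$, $D_m\le W/\ell$ and Lemma \ref{LemMatrix}, we obtain
\begin{align*}
\int\Q_m(c_1F_1,\dots,c_mF_m)\,d\y_{-m}
&\le\frac{\zeta(t)}\ell+\frac1q\int_0^\infty\tr\big(B_\omega D(t)B_\omega\big)^q\,d\omega+\tr(\tau D_m)\\
&\le\frac{\zeta(t)}\ell+\Big(\frac1q+\frac1\ell\Big)\tr(AW^{1/\ell}).
\end{align*}
As $\varepsilon\to0$ the bound tends to $\zeta(t)/\ell+\tr(D(t)\Theta)$, where $\Theta=(\ell D_m)^{1/\ell}$. The matrix $\Theta$ does not depend on $t$, and $\int D(t)\,dt=D-D_m$. Integration over $t$ therefore gives
\[
\mathcal I\le\frac\zeta\ell+\tr(D\Theta)-\frac1\ell\tr\Theta^m
\le\frac\zeta\ell+\Big(\frac\ell m\Big)^{m/\ell}\tr D^{m/\ell}.
\]
The last step is Young's trace inequality $\tr(XY)\le\frac1m\tr X^m+\frac\ell m\tr Y^{m/\ell}$, with $X=(m/\ell)^{1/m}\Theta$ and $Y=(\ell/m)^{1/m}D$.

Finally, replace each pair $(c_j,F_j)$ by $(\kappa c_j,F_j/\kappa)$, where $\kappa^{2m}=\ell/m$. This leaves $\mathcal I$ unchanged and turns the bound into $\frac1m\zeta+\frac\ell m\tr D^{m/\ell}$. \qed

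\subsection{Proof of Theorem \ref{ThSharp}\label{ApD}}

For the two limits it suffices to construct a sequence with
\begin{equation}\label{goal}
\limsup\lambda_i\le1-\rho_i\quad(i=1,\dots,k),\qquad\limsup\Z\le1+\sum_i\rho_i^m ,
\end{equation}
because (\ref{main}) then forces convergence. The construction has parameters $d\ge m$ and $M>1$. We let $M\to\infty$ first and $d\to\infty$ afterwards, and take a diagonal sequence.

\emph{The blocks.} Let $\mathcal X$ be the disjoint union of $k$ copies of the cyclic group $\mathbb Z_d$. The $i$-th block is the $m$-th Cartesian power of the $i$-th copy. A $j$-line is a set obtained by fixing all coordinates except the $j$-th. Call a $j$-line of a block \emph{open} if its fixed coordinates sum to zero, and \emph{closed} otherwise. Let $N(\y)$ be the number of open lines through $\y$. On block $i$ define the weight
\[
\pi(\y)=\begin{cases}1,&N(\y)=0,\\ a_i,&N(\y)=1,\\ 0,&N(\y)\ge2,\end{cases}
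\qquad a_i=\frac{d(1-\rho_i)}{(m-1)\rho_i},
\]
and put $\pi=0$ on the rest of $\mathcal X^m$. A block has $d^m+O(d^{m-1})$ points with $N=0$ and $md^{m-1}+O(d^{m-2})$ points with $N=1$.

On a closed $j$-line, for each $l\ne j$, exactly one point lies on an open $l$-line. If the fixed coordinates are distinct, these $m-1$ points are distinct and the line has weight $d/\rho_i-m+1$. The other closed lines form a fraction $O(1/d)$, and their weights lie between $d-m+1$ and $d/\rho_i$. Consequently
\begin{equation}\label{blockmass}
\sum_{\y\text{ in block }i,\ N(\y)=0}\ \prod_{j=1}^m\frac1{\pi(j\text{-line through }\y)}\longrightarrow\rho_i^m\qquad(d\to\infty).
\end{equation}

\emph{The density.} Let $\Y_j=\mathcal X\cup\{*\}$, and extend the lines to $\Y$. Take $f$ proportional to the following weights.
\begin{itemize}
\item A point of $\mathcal X^m$ has weight $\pi(\y)+1/M$.
\item A point with exactly one star has weight $1/M$ if it lies on the extension of a closed line, and weight $M$ otherwise.
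\item A point with $z\ge2$ stars has weight $M^z$.
\end{itemize}
As $M\to\infty$, the composite density tends to zero at every point with between $1$ and $m-1$ stars, since such a point has a neighbour at least $M$ times heavier. It also tends to zero at the points of $\mathcal X^m$ with $\pi=0$, and at the block points on an open line. At the point $(*,\dots,*)$ it is at most one. At the block points with $N=0$ it tends to the product in (\ref{blockmass}). This proves the second part of (\ref{goal}).

\emph{The eigenvalues.} Let $g_0$ be the indicator of $(*,\dots,*)$, and let $g_i$ equal $m-N$ on block $i$ and zero elsewhere. No line meets two of their supports. These functions are therefore orthogonal both in $L^2(f)$ and for the quadratic form of $L$. The Rayleigh quotient of $g_0$ tends to zero as $M\to\infty$.

Fix $i\ge1$, and let $u_j$ be the indicator of the union of the extended closed $j$-lines of block $i$. Then $P_ju_j=u_j$, and $g_i=\sum_ju_j$ on the block. Hence
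\[
\|g_i\|^2=\sum_j\langle P_jg_i,u_j\rangle\le\langle g_i,Sg_i\rangle^{1/2}\Big(\sum_j\|u_j\|^2\Big)^{1/2}.
\]
Let $\pi_0$ and $\pi_1$ be the total $\pi$-weights of $\{N=0\}$ and $\{N=1\}$ in the block. As $M\to\infty$,
\[
\frac{\langle g_i,Sg_i\rangle}{\|g_i\|^2}\ge\frac{\|g_i\|^2}{\sum_j\|u_j\|^2}
\longrightarrow\frac{m^2\pi_0+(m-1)^2\pi_1}{m\pi_0+(m-1)\pi_1}
=m-1+\frac{m\pi_0}{m\pi_0+(m-1)\pi_1}.
\]
Since $\pi_0\sim d^m$ and $(m-1)\pi_1\sim md^m(1-\rho_i)/\rho_i$, the last expression tends to $m-1+\rho_i$. Using the span of $g_0,\dots,g_i$ in the definition of $\lambda_i$ proves the first part of (\ref{goal}).

\emph{The systematic scans.} Let $l\ne j$. On a closed $l$-line of block $i$ with distinct fixed coordinates, $u_j$ vanishes at exactly one block point, whose $\pi$-weight is $a_i$. On such lines $P_lu_j$ tends to $\kappa_i=1-(1-\rho_i)/(m-1)$. All other lines make a contribution to $\|P_lu_j-\kappa_iu_l\|^2/\|u_l\|^2$ that vanishes in the iterated limit. The norms $\|u_j\|$ are equal by symmetry, so
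\[
\frac{\|P_m\cdots P_1u_1\|}{\|u_1\|}\longrightarrow\kappa_i^{m-1}\ge\Big(1-\frac1{m-1}\Big)^{m-1}\ge\frac14\qquad(m\ge3).
\]
The functions $u_1$ of the $k$ blocks have disjoint supports. This gives the bound $k/16$ on the squared Hilbert--Schmidt norm, and by symmetry the same holds for every order of the scan.

\emph{Densities on $\R^m$.} Partition $\R$ into intervals indexed by $\mathcal X\cup\{*\}$, and choose a positive probability density on each. Spread the probability of each point of $\Y$ over the corresponding box according to the product of these densities. This changes neither $\Z$ nor the action of the $P_j$ on functions that are constant on boxes. All the estimates above therefore remain valid. \qed

\begin{thebibliography}{99}\small

\bibitem{Am} Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Ann. Statist.} 24, 122--140.

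\bibitem{ALZ} Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem{BFT} Berta, M., Fawzi, O. and Tomamichel, M. (2017). On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107, 2239--2265.

\bibitem{B74} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 192--236.

\bibitem{B75} Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24, 179--195.

\bibitem{Bh} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem{CLM} Chlebicka, I., {\L}atuszy\'{n}ski, K. and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

\bibitem{GKRS} Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991). Existence of probability measures with given marginals. \emph{Ann. Probab.} 19, 1781--1797.

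\bibitem{Ke} Kent, J. T. (1982). Robust properties of likelihood ratio tests. \emph{Biometrika} 69, 19--27.

\bibitem{KH} Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. \emph{Ann. Statist.} 39, 2585--2606.

\bibitem{Ko} Kober, H. (1958). On the arithmetic and geometric means and on H\"{o}lder's inequality. \emph{Proc. Amer. Math. Soc.} 9, 452--459.

\bibitem{KHR} Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. \emph{International Conference on Learning Representations}.

\bibitem{La} Lancaster, H. O. (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29, 719--736.

\bibitem{LaW} Laptev, A. and Weidl, T. (2000). Sharp Lieb--Thirring inequalities in high dimensions. \emph{Acta Math.} 184, 87--111.

\bibitem{LL} Leake, J. and Li, A. (2026). Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the $O(N)$ model. arXiv:2611.05228.

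\bibitem{LT} Lieb, E. H. and Thirring, W. E. (1976). Inequalities for the moments of the eigenvalues of the Schr\"{o}dinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}, 269--303. Princeton University Press.

\bibitem{Li} Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.

\bibitem{LWK} Liu, J. S., Wong, W. H. and Kong, A. (1995). Covariance structure and convergence rate of the Gibbs sampler with various scans. \emph{J. Roy. Statist. Soc. B} 57, 157--169.

\bibitem{LoW} Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55, 961--962.

\bibitem{MPZ} Mart\'{\i}n, N., Pardo, L. and Zografos, K. (2016). On divergences tests for composite hypotheses under composite likelihood. arXiv:1603.00444.

\bibitem{QHK} Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. \emph{Electron. J. Stat.} 13, 1790--1822.

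\bibitem{QW} Qin, Q. and Wang, G. (2024). Spectral telescope: convergence rate bounds for random-scan Gibbs samplers based on a hierarchical structure. \emph{Ann. Appl. Probab.} 34. arXiv:2208.11299.

\bibitem{Re} R\'{e}nyi, A. (1959). On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.} 10, 441--451.

\bibitem{SC} Schervish, M. J. and Carlin, B. P. (1992). On the convergence of successive substitution sampling. \emph{J. Comput. Graph. Statist.} 1, 111--127.

\bibitem{VRF} Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.

\bibitem{XR} Xu, X. and Reid, N. (2011). On the robustness of maximum composite likelihood estimate. \emph{J. Statist. Plann. Inference} 141, 3047--3054.

\end{thebibliography}

\end{document}
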